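# Wide Output Layers: Kernel Learning and Transfer in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The limiting Neural Tangent Kernel (NTK) of a network with several outputs is a scalar kernel times the identity. Each output is then trained as if it were alone, and the kernel of the shared features never changes. We ask how many outputs it takes to break this picture, and what replaces it.

Let $k$ be the number of outputs and $n$ the width of the last hidden layer, the earlier layers being much wider. We prove that the NTK description holds when $k=o(n)$ and fails when $k$ is proportional to $n$. When $k/n$ is large and the last nonlinearity has slope bounded below, we solve the training dynamics in closed form, at any depth. The initial features are erased, and the network then learns the covariance of the labels, one principal component at a time. Each trained output is a sample from the Bayesian posterior for the learned kernel, and transfer to a new Gaussian task on the same inputs is Bayes-optimal.

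For a linear last hidden layer and weak labels, we locate the onset of this behavior exactly. It is a phase transition at $k/n=1+\lambda_{\max}(\Theta^{-1}\Sigma)\le 2$, where $\Sigma$ and $\Theta$ are the covariance kernel and the NTK of the hidden layers.

## 1 Introduction

Jacot, Gabriel and Hongler [1] showed that an infinitely wide network follows kernel gradient descent with respect to the constant kernel $\Theta^{(L)}_\infty\otimes Id_{n_L}$. The second factor says that the $n_L$ outputs gain nothing from sharing their hidden layers. To obtain this limit, the widths are sent to infinity one after another. The sequence stops one layer short, and the proof uses the fact that $n_L$ stays fixed. Yet the output layer is often the widest, for instance when it indexes pixels or words. We study what happens when it grows too.

Later linearization results [2, 3, 5] keep the number of outputs fixed. So does the theorem that pretraining yields no useful features in the NTK parametrization [6]. The analysis in [4] lets the output dimension grow, with a frozen output layer and a larger hidden width. Finite-width effects with several outputs are studied in [7]. The idea that many outputs restore representation learning is due to [8, 9], in the setting of Bayesian inference.

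The closest results on training concern linear networks. Their sigmoidal learning curves go back to [10], and an imbalance between layers is known to cause delayed feature learning [11, 12]. These exact solutions need specially structured initializations. Our limiting equation is Oja's flow [13], and we show that it governs deep nonlinear networks started from iid Gaussian parameters.

### 1.1 Contribution

We keep the parametrization of [1], with one learning rate for all layers.

- The outputs follow separate NTK dynamics when $k=o(n)$, and this fails for every positive finite limit of $k/n$ (Theorem 1).
- For large $k/n$, we give a formula for the features, their kernel and the cost, uniformly in time. It does not depend on the depth or on the nonlinearities (Theorem 2).
- We compute the learned kernel outside the dataset and show that the outputs are posterior samples for it (Theorem 3). Transfer to a new task is Bayes-optimal (Corollary 1).
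- For a linear last hidden layer, we find the exact ratio $k/n$ above which weak labels determine the kernel (Theorem 4).

## 2 Networks with many outputs

Fix a depth $L\ge2$, an input dimension $n_0$ and $\beta>0$. The other widths are
$$n_1=\dots=n_{L-2}=m,\qquad n_{L-1}=n,\qquad n_L=k,$$
and we set $\gamma=k/n$. Limits are taken as $n\to\infty$ and $m/n\to\infty$, in keeping with the order of limits in [1]. No relation between $k$ and $m$ is assumed. "With high probability" means with probability tending to one.

The hidden layers are given by $\alpha^{(0)}=x$ and
$$\tilde\alpha^{(\ell+1)}=n_\ell^{-1/2}W^{(\ell)}\alpha^{(\ell)}+\beta b^{(\ell)},\qquad \alpha^{(\ell)}=\sigma(\tilde\alpha^{(\ell)}).$$
Let $z=\tilde\alpha^{(L-1)}$ be the last hidden preactivation, and let $\vartheta$ collect the parameters it depends on. The *features* and the network function are
$$\alpha(x)=\tau(z(x))\in\mathbb R^n,\qquad f(x)=n^{-1/2}W\alpha(x)\in\mathbb R^k .$$
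The nonlinearities $\sigma,\tau$ are nonconstant, Lipschitz and twice differentiable, with bounded second derivatives. All parameters start as iid $\mathcal N(0,1)$. This differs from [1] in two ways: $\tau$ need not equal $\sigma$, and the output layer has no bias.

Fix inputs $X=(x_1,\dots,x_N)$ and labels $Y\in\mathbb R^{k\times N}$. All parameters follow the gradient flow of
$$\mathcal C=\tfrac12\|f(X)-Y\|^2,$$
where $\|\cdot\|$ is the Frobenius norm. Dividing $\mathcal C$ by $N$ or by $k$ would only rescale time.

A kernel written without arguments denotes its Gram matrix on $X$. We use four kernels:

- the limiting covariance $\Sigma=\Sigma^{(L-1)}$ of a coordinate of $z$, as in [1];
- its limiting NTK $\Theta=\Theta_\infty^{(L-1)}$;
- the *feature kernel* $K_t(x,x')=\frac1n\alpha_t(x)^T\alpha_t(x')$;
- the *label kernel* $\Gamma=\frac1kY^TY$.

We assume that $\Theta$ is positive definite on $X$. For $L\ge3$ and non-polynomial $\sigma$, this holds for distinct points of the sphere [1, Proposition 2]. For $L=2$, it holds for affinely independent inputs. We also assume that the nonzero eigenvalues of $\Gamma$ stay in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. The matrix $\Gamma$ may be singular.

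## 3 Independent outputs

With $g_0\sim\mathcal N(0,\Sigma)$, the scalar NTK of the whole network is
$$\Theta_\infty^{(L)}(x,x')=\Theta(x,x')\,\mathbb E[\dot\tau(g_0(x))\dot\tau(g_0(x'))]+\mathbb E[\tau(g_0(x))\tau(g_0(x'))].$$
Let $\bar f_t$ be obtained by training each output separately with this kernel:
$$\partial_t\bar f_t(x)=(Y-\bar f_t(X))\,\Theta^{(L)}_\infty(X,x),\qquad \bar f_0=f_0 .$$

**Theorem 1.** *(a) If $\gamma\to0$, then for all $x,x'$, in probability,*
$$\sup_{t\ge0}\tfrac1k\|f_t(x)-\bar f_t(x)\|^2\to0,\qquad \sup_{t\ge0}|K_t(x,x')-K_0(x,x')|\to0 .$$
*(b) If $\gamma$ has a limit in $(0,\infty)$, there are $t,c>0$ such that $\frac1k\|f_t(X)-\bar f_t(X)\|^2\ge c$ with high probability.*

All four theorems are proven in the appendix.

## 4 Kernel learning

In this section we assume that $\inf\dot\tau>0$. This covers networks in which $\sigma=\tau$ is a smoothed leaky ReLU. It also covers networks with any $\sigma$ whose last hidden layer is a linear embedding.

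### 4.1 Training

Define the matrix logistic curve
$$S_t=\left(I+\gamma e^{-2t\Gamma}\right)^{-1}.$$

**Theorem 2.** *There are constants $\gamma_0,c,C>0$ with the following property. Let $\gamma\ge\gamma_0$ be fixed or grow at any rate, and put*
$$\delta=\frac{\log\gamma}{\sqrt\gamma}+\frac{\log n}{\sqrt n}.$$
*With high probability, the parameters converge to a point of zero cost, and for all $t\ge0$ the three quantities*
$$\frac1{\sqrt n}\Big\|\alpha_t(X)-\frac{W_0^TY}{\sqrt k}S_t^{1/2}\Big\|,\qquad \|K_t-\Gamma S_t\|,\qquad \Big|\frac2k\mathcal C_t-\operatorname{tr}\Gamma(I-S_t)\Big|$$
*are at most $C(\delta+e^{-c\gamma t})$. In particular, $\|K_\infty-\Gamma\|\le C\delta$.*

Training thus has two phases. In a time of order $1/\gamma$, the features on the dataset collapse almost to zero. Then the principal component of $\Gamma$ with eigenvalue $\lambda$ enters the feature kernel around time $\log\gamma/(2\lambda)$. In [1], early stopping selects the leading kernel principal components of the inputs. Here it selects those of the labels.

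The mechanism is as follows. Every output sends a gradient to the hidden layers, which therefore move $\gamma$ times faster than $W$. They keep the features at the least-squares optimum for the current $W$. At that optimum $W^TW$ does not change, so $W/\sqrt k$ stays close to an isometry and can only rotate towards the labels. Once the labels are fitted, features and labels must have the same Gram matrix.

**Remark 1.** Some condition on $\tau$ is necessary. If $\tau$ is bounded, $K_t$ cannot approach a large $\Gamma$. If $\tau\ge0$, it cannot approach a $\Gamma$ with a negative entry.

### 4.2 Generalization

Suppose that $\Gamma\to\Gamma_*$. Let $\xi\sim\mathcal N(0,\Gamma_*)$ be independent of the Gaussian process $g_0\sim\mathcal N(0,\Sigma)$, and set
$$g(x)=g_0(x)+\Theta(x,X)\,\Theta^{-1}\big(\tau^{-1}(\xi)-g_0(X)\big),\qquad K_*(x,x')=\mathbb E[\tau(g(x))\tau(g(x'))].$$
Thus $g$ is an infinitely wide network of depth $L-1$, trained until $\tau(g)$ fits a random task with covariance $\Gamma_*$. Note that $K_*(X,X)=\Gamma_*$.

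**Theorem 3.** *Let $\gamma\to\infty$ and $\Gamma\to\Gamma_*$. Then $K_\infty(x,x')\to K_*(x,x')$ in probability for all $x,x'$.*

*Moreover, fix finitely many outputs $a$ whose label vectors $Y_a\in\mathbb R^N$ do not depend on $n$. In finite-dimensional distributions, the trained functions $f_{\infty,a}$ converge to independent Gaussian processes with mean and covariance*
$$K_*(x,X)\Gamma_*^+Y_a,\qquad K_*(x,x')-K_*(x,X)\Gamma_*^+K_*(X,x'),$$
*where $\Gamma_*^+$ is the pseudo-inverse.*

This is the prior $\mathcal N(0,K_*)$ conditioned on the labels. In [1, Section 5] only the mean has such an interpretation, whereas here the covariance has it too.

When $\Gamma$ is invertible, a Gaussian prior maximizes the likelihood of the $k$ label vectors exactly when its Gram matrix is $\Gamma$. In the limit, gradient flow therefore performs empirical Bayes: it fits a prior by maximum likelihood and samples from the posterior.

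### 4.3 Transfer

Let the rows of $Y$ be iid $\mathcal N(0,\Gamma_*)$, independent of the initialization. Let $Y'$ be one more such task, observed only on a subset $E$ of the inputs, with $(\Gamma_*)_{EE}$ invertible. After training, freeze the features, attach a new output $f'$ with $\mathcal N(0,1)$ weights, and train it to convergence on $Y'_E$.

**Corollary 1.** *If $\gamma\to\infty$, then given $Y'_E$, the vector $f'(X)$ converges in law to the conditional distribution of $Y'$ given $Y'_E$. The mean of this limit is the Bayes-optimal predictor.*

*Proof.* The new output is a linear model whose tangent kernel and initial covariance both equal $K_\infty$. Training it therefore samples the posterior for $K_\infty$, as observed in [14]: its final value is
$$f'_0(X)+K_\infty(X,E)K_\infty(E,E)^{-1}(Y'_E-f'_0(E)).$$
Almost surely, $\Gamma$ tends to $\Gamma_*$ and eventually has the same range. Theorem 2 then gives $K_\infty\to\Gamma_*$. ∎

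For example, if $\Gamma_*$ has rank $|E|$, the new task is recovered on all $N$ inputs. When $k=o(n)$, Theorem 1 shows that the same procedure gains nothing from the first $k$ tasks.

## 5 The critical number of outputs

We now ask how large $\gamma$ has to be for the labels to take over the kernel. Let $\tau$ be the identity, and send $m\to\infty$ first. By [1, Proposition 1 and Theorem 2], the rows of $\alpha_0(X)$ are then iid $\mathcal N(0,\Sigma)$, and $\alpha$ evolves with the constant kernel $\Theta\otimes Id_n$. Next let $n\to\infty$ with $k/n$ tending to a limit in $(0,\infty)$, again denoted by $\gamma$. Define
$$\gamma_c=1+\lambda_{\max}(\Theta^{-1}\Sigma).$$
Since $\Theta\succeq\Sigma$, we have $1<\gamma_c\le2$.

Let $\pi$ be the Marchenko–Pastur law with mean $1$ and ratio $1/\gamma$. For $\gamma>1$, put
$$M(a)=\frac1\gamma\int e^{2a/x}\,d\pi(x).$$
Let $a_*>0$ solve $M(a_*)=1$, and set $\kappa=M'(a_*)/2>0$.

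**Theorem 4.** *(a) If $\gamma<\gamma_c$, there is $c>0$ such that, with high probability, $\inf_{t\ge0}\operatorname{tr}K_t\ge c$ for every choice of labels, however small.*

*(b) If $\gamma>\gamma_c$, train on the labels $\varepsilon Y$, where $\varepsilon=\varepsilon_n>0$ tends to $0$ at any rate. With high probability the flow converges to zero cost, and*
$$\varepsilon^{-2}K_\infty-\kappa\,\Gamma\to0\quad\text{in probability.}$$

Below $\gamma_c$, the features stay of order one even when the labels vanish. Above $\gamma_c$ they are erased, and the kernel that replaces them is a multiple of the label kernel. In this setting, any ratio $k/n>2$ suffices, at every depth.

## 6 Conclusion

The identity factor in the limiting NTK reflects an output layer that is narrow compared with the last hidden layer. With many outputs, the same parametrization and the same gradient flow learn the covariance of the tasks, and the limit is still explicit.

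We have treated a fixed dataset, the least-squares cost, and a last hidden layer narrower than the earlier ones. The limiting dynamics for a bounded or one-sided $\tau$, and the critical ratio for a nonlinear $\tau$, remain open.

## References

[1] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[2] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS 2019.

[3] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[4] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.

[5] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

[6] G. Yang, E. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.

[7] H. Shan, B. Bordelon. A theory of neural tangent kernel alignment and its influence on training. arXiv:2105.14301.

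[8] L. Aitchison. Why bigger is not always better: on finite and infinite neural networks. ICML 2020.

[9] A. X. Yang et al. A theory of representation learning gives a deep generalisation of kernel methods. ICML 2023.

[10] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR 2014.

[11] D. Kunin et al. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. NeurIPS 2024.

[12] C. Dominé et al. From lazy to rich: exact learning dynamics in deep linear networks. ICLR 2025.

[13] W.-Y. Yan, U. Helmke, J. Moore. Global analysis of Oja's flow for neural networks. IEEE Trans. Neural Networks, 1994.

[14] A. Matthews, J. Hron, R. Turner, Z. Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. NeurIPS workshop, 2017.

[15] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

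[16] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML 2018.

[17] F. Benaych-Georges, R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math., 2011.

[18] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices.* Springer, 2010.

## A Appendix

The constants $c,C$, and those implicit in $O(\cdot)$, do not depend on the widths or on time. We use the following standard bound [15]: for $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+u$ of $\sqrt p$, with probability at least $1-2e^{-u^2/2}$.

Introduce the rescaled variables
$$V=\frac W{\sqrt k},\quad \phi=\frac{\alpha(X)}{\sqrt n},\quad y=\frac Y{\sqrt k},\quad r=y-V\phi,\quad \Lambda=V^Tr,\quad G=V^TV .$$
Then $K=\phi^T\phi$, $\Gamma=y^Ty$ and $\mathcal C=\frac k2\|r\|^2$. Let $J$ be the differential of $\vartheta\mapsto z(X)$, let $D$ be entrywise multiplication by $\dot\tau(z(X))$, and put $H=DJJ^*D$. Gradient flow reads
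$$\partial_tV=r\phi^T,\qquad \partial_t\vartheta=\gamma\sqrt n\,J^*D[\Lambda],\qquad \partial_t\phi=\gamma H[\Lambda].\tag{1}$$
Consequently
$$\partial_tG=\phi\Lambda^T+\Lambda\phi^T,\qquad -\tfrac12\partial_t\|r\|^2=\|r\phi^T\|^2+\gamma\langle\Lambda,H[\Lambda]\rangle.\tag{2}$$
By Cauchy–Schwarz, the parameters move by at most $\sqrt{t\,\mathcal C_0}$ in time $t$. The flow therefore exists for all times. It is unique because the gradient is locally Lipschitz.

Write the singular value decomposition $y=\sum_{i=1}^d\sqrt{\lambda_i}\,e_iu_i^T$, with $\lambda_i\in[\lambda_-,\lambda_+]$. Put
$$w_i=V^Te_i,\qquad \psi=V^Ty=\sum_i\sqrt{\lambda_i}\,w_iu_i^T .$$
By (1),
$$\partial_tw_i=\sqrt{\lambda_i}\,\phi u_i-\phi\phi^Tw_i.\tag{3}$$

### A.1 Two Lemmas

Let $J_x$ be the Jacobian of $z(x)$ with respect to $\vartheta$.

**Lemma 1.** *For all $\rho>0$ and all $x,x'$, in probability,*
$$\sup_{\|\vartheta-\vartheta_0\|\le\rho\sqrt n}\|J_xJ_{x'}^T-\Theta(x,x')I_n\|_{op}\to0 .$$

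*Proof.* For $L=2$ the difference is zero, so let $L\ge3$. Let $A$ be an $n\times m$ matrix with iid $\mathcal N(0,1/m)$ entries, where $n=o(m)$. Let $B$ be an independent $m\times m$ matrix with bounded operator norm. For $s=o(m)$, in probability,
$$\Big\|ABA^T-\frac{\operatorname{tr}B}mI\Big\|_{op}\to0,\qquad \max_{|F|\le s}\|AB1_F\|_{op}\to0,\tag{4}$$
where $1_F$ projects on the coordinates in $F$.

For the first limit, test against a pair of unit vectors. The Hanson–Wright inequality [15] bounds the probability of a deviation $\epsilon<1$ by $2e^{-c\epsilon^2m}$, and a net has only $9^{2n}$ pairs. For the second, $B1_F$ has rank at most $s$. Apply the singular value bound with $u=\epsilon\sqrt m$, and take a union bound over the $e^{o(m)}$ sets $F$.

Now take $A=W^{(L-2)}/\sqrt m$. Let $\hat\Sigma^{(\ell)}(x,x')=\alpha^{(\ell-1)}(x)^T\alpha^{(\ell-1)}(x')/n_{\ell-1}+\beta^2$. The chain rule gives
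$$J_xJ_{x'}^T=\hat\Sigma^{(L-1)}(x,x')I+\sum_{\ell=1}^{L-2}\hat\Sigma^{(\ell)}(x,x')\,AB_x^{(\ell)}\big(AB^{(\ell)}_{x'}\big)^T .$$
Here $B^{(\ell)}_x=\partial\alpha^{(L-2)}(x)/\partial\tilde\alpha^{(\ell)}(x)$ is a product of normalized $m\times m$ weight matrices and diagonal matrices of values of $\dot\sigma$.

At initialization, these factors are bounded with high probability and independent of $A$. By (4), $J_xJ_{x'}^T$ is within $o(1)$ of a multiple of the identity. Its first diagonal entry is the NTK of a network with one output and equal hidden widths. That NTK converges to $\Theta(x,x')$ whenever $\dot\sigma$ is polynomially bounded [5]. This proves the claim at $\vartheta_0$.

Throughout the ball, $A$ and the normalized $m\times m$ matrices move by at most $\rho\sqrt{n/m}=o(1)$. By induction on the layer, each preactivation vector moves by $O(\sqrt n)$. Hence each $\hat\Sigma^{(\ell)}$ moves by $o(1)$, and each diagonal factor changes by more than $\epsilon$ on only $O(n/\epsilon^2)=o(m)$ coordinates. (Sparse changes are exploited similarly in [4].)

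Telescope the change of $AB_x^{(\ell)}$, keeping initial factors to the left of each difference. By the second limit in (4), every term has operator norm at most $C\epsilon+o(1)$, uniformly on the ball. Let $\epsilon\to0$. ∎

**Lemma 2.** *If $cI\preceq G\preceq CI$, then $\|r\|\le C'(\|r\phi^T\|+\|\Lambda\|+\|r\|^2)$.*

*Proof.* Let $\Pi_0$ project on $\ker\Gamma$. Since $y=V\phi+r$,
$$\sqrt{\lambda_-}\,\|r(I-\Pi_0)\|\le\|ry^T\|\le\|V\|_{op}\|r\phi^T\|+\|r\|^2 .$$
The columns of $r\Pi_0=-V\phi\Pi_0$ lie in the range of $V$, so $\|r\Pi_0\|\le c^{-1/2}\|V^Tr\|$. ∎

### A.2 The Threshold for Independence

**Proof of Theorem 1(a).** Put $A=W/\sqrt n$ and $D_x=\operatorname{diag}\dot\tau(z(x))$. The NTK of the whole network is
$$K(x,x')I_k+AD_xJ_xJ_{x'}^TD_{x'}A^T .$$
Consider the ball of radius $\rho\sqrt k$ around the initial parameters. By Lemma 1, we may replace $J_xJ_{x'}^T$ by $\Theta(x,x')I$ there, and $z(x)$ moves by $O(\sqrt k)$. Thus $A$ and $K$ move by $o(1)$, and $D_x$ changes by more than $\epsilon$ on $o(n)$ coordinates.

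Apply (4) with $(k,n)$ in place of $(n,m)$. Uniformly on the ball, the NTK is within $o(1)$ of $\Theta^{(L)}_\infty(x,x')I_k$ in operator norm.

The Gram matrix $\Theta_\infty^{(L)}$ is positive definite by the Schur product theorem. Inside the ball, $\|r_t\|\le\|r_0\|e^{-ct}$ and the parameters have speed at most $C\sqrt k\|r_t\|$, with $c,C$ independent of $\rho$. As $\|r_0\|$ is tight, the probability of ever leaving the ball is arbitrarily small for large $\rho$ and $n$.

Let $\bar r_t=r_0e^{-t\Theta_\infty^{(L)}}$ be the rescaled residual of $\bar f_t$. Duhamel's formula gives $\|r_t-\bar r_t\|\le o(1)\,te^{-ct}$. Integrating the equations for $f_t(x)$ and $\bar f_t(x)$ finishes the proof. ∎

**Proof of Theorem 1(b).** Here $o(1)$ is meant in probability. Let $\Pi$ project on the column space of $\phi_0$. Let $P$ project on the orthogonal complement of the columns of $y$ and $V_0\phi_0$. Since $P\bar r_t=0$, it suffices to bound $\|Pr_t\|$ from below.

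1. Condition on $\vartheta_0$ and $V_0\Pi$. We may write $V_0(I-\Pi)=\tilde V(I-\Pi)$, where $\tilde V$ has the law of $V_0$ and is independent of the conditioning. The matrix $\Xi=\tilde V^Tr_0$ has conditionally iid rows $\mathcal N(0,r_0^Tr_0/k)$. On the range of $\Pi$, which has dimension at most $N$, the map $V_0$ is asymptotically isometric, with image asymptotically orthogonal to $y$. Hence
$$\Lambda_0=\Xi-\phi_0+o(1),\qquad \Pi\Xi=o(1),\qquad \|r_0\|^2=\operatorname{tr}\Gamma+\|\phi_0\|^2+o(1)\ge c .$$

2. Put $\bar H[\Lambda]=D_0[D_0[\Lambda]\,\Theta]$ and $b=\bar H[\Lambda_0]$. Let $\dot\Sigma_{ij}=\mathbb E[\dot\tau(g_0(x_i))\dot\tau(g_0(x_j))]$. The conditional law of large numbers gives
$$\langle\Xi,(I-\Pi)b\rangle=\gamma^{-1}\operatorname{tr}\big[(\Theta\odot\dot\Sigma)\,r_0^Tr_0\big]+o(1)\ge c .$$
Since $\|\Xi\|\le C$, we get $\|(I-\Pi)b\|\ge c$. Now condition also on $(I-P)V_0$, which determines $b$. The matrix $PV_0$ has the law of $P\hat V(I-\Pi)$, where $\hat V$ is a fresh copy of $V_0$. Therefore $\|PV_0b\|\ge c$ with high probability.

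3. On $[0,1]$ the parameters move by $O(\sqrt n)$, so Lemma 1 applies. By (1), the variables $V,\phi,r$ and $z(X)/\sqrt n$ are $C$-Lipschitz in time. The entries of $D_t-D_0$ are bounded, so the sum of their fourth powers is $O(nt^2)$. For the entries of $\Xi-\phi_0$ and of $D_0[\Xi-\phi_0]\Theta$, this sum is $O(1/n)$. Hölder's inequality and Lemma 1 give
$$\partial_t\phi=\gamma b+O(\sqrt t)+o(1).$$

4. Since $Pr_0=0$, we have $P(V_t-V_0)=O(t^2)$. Hence
$$Pr_t=-PV_t\phi_t=-t\gamma\,PV_0b+O(t^{3/2})+o(1),$$
whose norm is bounded below for a small fixed $t>0$. ∎

### A.3 Asymptotics during Training

**Proof of Theorem 2.** With high probability,
$$\|\phi_0\|\le C,\qquad \|G_0-I\|_{op}\le5\gamma^{-1/2},\qquad |\gamma\langle w_i(0),w_j(0)\rangle-\delta_{ij}|\le\frac{\log n}{\sqrt n}.\tag{5}$$
The last bound holds because the $w_i(0)$ are iid $\mathcal N(0,I_n/k)$.

Let $t^*$ be the first time at which $\gamma\int_0^t\|\Lambda\|$ reaches a constant $R$. We work on $[0,t^*)$ and bound this integral by a constant $C_1$ that does not depend on $R$. The choice $R=2C_1$ then gives $t^*=\infty$. Below, only $\gamma_0$ and the required size of $n$ depend on $R$.

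**1. A priori bounds.** Apply Lemma 1 with $\rho$ a large multiple of $R$. By (1), $\vartheta$ stays in the ball before $t^*$. Since $\inf\dot\tau>0$, we get $cI\preceq H\preceq CI$.

The residual is nonincreasing, so $\|\phi\|\le C$ as long as $G\succeq I/2$. On that interval, (2) gives $\|G-G_0\|\le CR/\gamma$. For $\gamma_0$ large, continuity yields, on all of $[0,t^*)$,
$$\|G-I\|_{op}\le6\gamma^{-1/2},\qquad \|\phi\|+\|r\|\le C .$$

**2. The fast variable.** Differentiating $\Lambda=V^Tr$ gives
$$\partial_t\Lambda=\phi r^Tr-\Lambda K-\gamma G\,H[\Lambda].$$
As $K\succeq0$ and $G$ is close to $I$, we have $\partial_t\|\Lambda\|\le-c\gamma\|\Lambda\|+\|\phi r^Tr\|$ almost everywhere. Therefore
$$\|\Lambda_t\|\le C(e^{-c\gamma t}+\gamma^{-1}),\qquad \gamma\int_s^t\|\Lambda\|\le C\|\Lambda_s\|+C\int_s^t\|\phi r^Tr\|.\tag{6}$$
Also $\phi=G^{-1}(\psi-\Lambda)$, and $\Gamma=r^Tr+\Lambda^T\phi+\phi^T\Lambda+\phi^TG\phi$. Hence
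$$\|\phi-\psi\|+\|\Gamma-K-r^Tr\|\le C(\gamma^{-1/2}+\|\Lambda\|).\tag{7}$$

**3. Leaving the saddle.** The vectors $w_i$ start near an unstable equilibrium, so we control relative errors. Put
$$T=\frac{\log\gamma}{\lambda_-},\qquad \eta(t)=\gamma^{-1/2}+\gamma^{1/2}\|\Lambda_t\| .$$
In this step and the next, times and integrals range over $[0,T]\cap[0,t^*)$. By (6), $\int\eta\le C\delta$. Define
$$\mu_i=\|w_i\|^2,\quad \hat w_i=\frac{w_i}{\|w_i\|},\quad \chi_{ij}=\langle\hat w_i,\hat w_j\rangle,\quad \omega=\sum_{i\ne j}|\chi_{ij}|,\quad q=\sum_{i\ne j}\mu_j|\chi_{ij}| .$$

Assume for now that $\mu_i\ge1/(4\gamma)$ for all $i$, and that $\omega$ is below a small constant. We have
$$\phi u_i=G^{-1}(\sqrt{\lambda_i}w_i-\Lambda u_i)=\sqrt{\lambda_i}w_i+O(\eta\|w_i\|).$$
So (3) and (7) give Oja's flow with a small relative error:
$$\partial_tw_i=\lambda_iw_i-\sum_j\lambda_j\langle w_j,w_i\rangle w_j+O(\eta\|w_i\|).$$
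Its radial and angular parts are
$$\partial_t\log\mu_i=2\lambda_i(1-\mu_i)+O(q+\eta),\tag{8}$$
$$\partial_t\hat w_i=-\sum_{j\ne i}\lambda_j\mu_j\chi_{ij}(\hat w_j-\chi_{ij}\hat w_i)+O(\eta).\tag{9}$$
For $i\neq j$, (9) implies
$$\partial_t\chi_{ij}=-(\lambda_i\mu_i+\lambda_j\mu_j)\chi_{ij}+O(\omega q+\eta).$$
Summing, and using that $\omega$ is small, gives $\partial_t\omega\le-\lambda_-q+C\eta$ almost everywhere. With (5), this yields
$$\omega+\int q\le C\delta .$$

The function $\bar\mu_i=(1+\gamma e^{-2\lambda_it})^{-1}$ solves (8) without the error term. Since $\mu_i-\bar\mu_i$ and $\log(\mu_i/\bar\mu_i)$ have the same sign,
$$\partial_t|\log(\mu_i/\bar\mu_i)|\le C(q+\eta),\qquad\text{so}\qquad|\log(\mu_i/\bar\mu_i)|\le C\delta .$$
For small $\delta$, these bounds strictly improve the two provisional assumptions. By continuity, the assumptions hold throughout.

By (9), $\hat w_i$ moves by $O(\delta)$, so $w_i=\sqrt{\gamma\bar\mu_i}\,w_i(0)+O(\delta)$. Together with (6) and (7), this gives
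$$\phi_t=\sqrt\gamma\,\psi_0S_t^{1/2}+O(\delta+e^{-c\gamma t}).\tag{10}$$
This is the first estimate of the theorem. The second follows from $\gamma\psi_0^T\psi_0=\Gamma+O(\delta)$, and the third from (7).

**4. Length of the path.** By (7), $\phi r^Tr=\psi(\Gamma-\psi^T\psi)+O(\eta)$. The matrix $\psi(\Gamma-\psi^T\psi)$ vanishes on $\ker\Gamma$ and sends $u_i$ to $\sqrt{\lambda_i}(\lambda_iw_i-\psi\psi^Tw_i)$. Thus
$$\|\phi r^Tr\|\le C\Big(\sum_i|1-\mu_i|\sqrt{\mu_i}+q+\eta\Big).$$
Since $\mu_i\le\|G\|_{op}\le1+6\gamma^{-1/2}$, equation (8) gives
$$\lambda_i|1-\mu_i|\sqrt{\mu_i}\le\partial_t\sqrt{\mu_i}+C(q+\eta).$$
So $\int\|\phi r^Tr\|\le C$, and (6) gives $\gamma\int\|\Lambda\|\le C$.

**5. Convergence.** Suppose $t^*>T$. Step 3 gives $\|r_T\|^2\le C\delta$. For small $\delta$, Lemma 2 and (2) imply $\partial_t\|r\|^2\le-c\|r\|^2$ on $[T,t^*)$. By (6),
$$\gamma\int_T^{t^*}\|\Lambda\|\le C\delta .$$
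With Step 4, this provides the constant $C_1$, so $t^*=\infty$.

By (1), the parameters have finite path length, and they converge to a point of zero cost. After time $T$, the matrix $\phi$ moves by $O(\delta)$, and $S_t=I+O(1/\gamma)$ on the range of $\Gamma$. Hence (10) and its two consequences hold for all $t$. ∎

### A.4 Asymptotics at Convergence

**Proof of Theorem 3.** Put $b_t=\gamma\sqrt n\,D_t[\Lambda_t]$. We have shown that $\int_0^\infty\|b_t\|\,dt\le C\sqrt n$. By (1) and Lemma 1,
$$z_\infty(x)-z_0(x)=\Big(\int_0^\infty b_t\,dt\Big)\Theta(X,x)+o(\sqrt n).$$
Using this identity on $X$ to eliminate the integral, we obtain
$$z_\infty(x)=z_0(x)+(z_\infty(X)-z_0(X))\,\Theta^{-1}\Theta(X,x)+o(\sqrt n).$$
Since $\tau^{-1}$ is Lipschitz, Theorem 2 gives $z_\infty(X)=\tau^{-1}(W_0^Ty)+o(\sqrt n)$.

The rows of $W_0^Ty$ are iid $\mathcal N(0,\Gamma)$ and independent of $z_0$. Given the lower layers, the coordinates of $z_0$ are iid Gaussian processes whose covariance tends to $\Sigma$. The law of large numbers now gives $K_\infty\to K_*$.

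Next fix a finite test set $X'$ and put $F=f_\infty(X')/\sqrt k$, with $F=0$ if the flow does not converge. Since $V_\infty\phi_\infty=y$ and $\|G_\infty-I\|_{op}\to0$,
$$y^TF\to K_*(X,X'),\qquad F^TF\to K_*(X',X').$$
Let $P=I-y\Gamma^+y^T$, so that $F=y\Gamma^+y^TF+PF$. The assumption on the spectrum of $\Gamma$ gives $\Gamma^+\to\Gamma_*^+$. Row $a$ of $\sqrt k\,y\Gamma^+y^TF$ therefore tends to the stated mean, and $F^TPF$ tends to the stated covariance.

Let $O$ be an orthogonal matrix with $Oy=y$. Replacing $W_0$ by $OW_0$ preserves the law of the initialization and replaces $F$ by $OF$. Hence $PF$ has the law of
$$PZ\,(Z^TPZ)^{-1/2}(F^TPF)^{1/2},$$
where $Z$ is an independent standard Gaussian $k\times|X'|$ matrix. Now $Z^TPZ/k\to I$, and the entries in row $a$ of $(I-P)Z$ have variance $Y_a^T\Gamma^+Y_a/k\to0$. The chosen rows of $\sqrt k\,PF$ thus converge to independent centered Gaussian vectors with the stated covariance. ∎

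### A.5 The Critical Ratio

In the setting of Theorem 4, the equations for $V$ and $\phi$ in (1) hold with $H[\Lambda]=\Lambda\Theta$. By (2), the matrix
$$\bar G=G_t-\gamma^{-1}\phi_t\Theta^{-1}\phi_t^T\tag{11}$$
is constant in time. This is the usual conservation law for two consecutive linear layers [16].

The matrix $\bar G$ is a finite-rank perturbation of the Wishart matrix $G_0$, and we determine its sign with the resolvent method of [17]. The spectral distribution of $G_0$ tends to $\pi$. The integral $\int x^{-1}d\pi$ equals $\gamma/(\gamma-1)$ if $\gamma>1$ and is infinite otherwise [18]. Put $\nu=\gamma_c-1$.

**Proof of Theorem 4(a).** Choose $v$ with $v^T\Theta v=1$ and $v^T\Sigma v=\nu$. Then $\Theta^{-1}\succeq vv^T$. The vector $p=\phi_0v$ has law $\mathcal N(0,\nu I/n)$ and is independent of $G_0$. Since $\gamma<1+\nu$, there is $s>0$ such that
$$\zeta:=p^T(G_0+sI)^{-1}p\ \to\ \nu\int\frac{d\pi(x)}{x+s}>\gamma .$$
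At the vector $(G_0+sI)^{-1}p$, the quadratic form of $\bar G+sI$ is at most $\zeta-\zeta^2/\gamma$, which is negative with high probability. So $\bar G$ has an eigenvalue below $-s$. By (11) and $G_t\succeq0$, we get $\|\phi_t\Theta^{-1}\phi_t^T\|_{op}\ge\gamma s$ for all times and all labels. ∎

**Proof of Theorem 4(b).** We keep $y,\psi,\lambda_i$ for the unscaled labels, so the residual is $\varepsilon y-V\phi$. Again $o(1)$ is meant in probability.

**1. Erasure.** By independence, $\phi_0^TG_0^{-1}\phi_0\to\frac\gamma{\gamma-1}\Sigma$. Hence
$$\big\|\gamma^{-1}G_0^{-1/2}\phi_0\Theta^{-1}\phi_0^TG_0^{-1/2}\big\|_{op}\to\frac{\nu}{\gamma-1}<1 .$$
With high probability, therefore, $cI\preceq\bar G\preceq CI$ and $\|\phi_0\|\le C$. We work on this event. By (11), $G_t\succeq cI$ for all $t$, and so
$$\partial_t\operatorname{tr}(\phi\Theta^{-1}\phi^T)=2\gamma\langle V\phi,\varepsilon y-V\phi\rangle\le\gamma\big(\varepsilon^2\|y\|^2-c\|\phi\|^2\big).$$
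It follows that
$$\|\phi_t\|\le C(e^{-ct}+\varepsilon),\qquad \|G_t-\bar G\|+\|\partial_tV\|\le C(e^{-ct}+\varepsilon)^2 .\tag{12}$$

**2. The vectors $w_i$ do not move during erasure.** Fix $t_1$. By (12), $V$ moves by at most $C(e^{-ct_1}+\varepsilon)$ on $[t_1,2/\varepsilon]$. On $[0,t_1]$, Grönwall's lemma shows that the trajectory is within $C\varepsilon e^{Ct_1}$ of the trajectory with zero labels.

With zero labels, $\partial_tw_i=-\phi(V\phi)^Te_i$. The law of $V_t\phi_t$ on our event is then invariant under rotations of $\mathbb R^k$, so $\|(V_t\phi_t)^Te_i\|^2$ has expectation $O(1/k)$. Letting $n\to\infty$ and then $t_1\to\infty$ gives
$$w_i(2/\varepsilon)=w_i(0)+o(1).$$

**3. The slow equation.** For $t\ge1/\varepsilon$, the matrix $\varphi=\phi/\varepsilon$ is bounded, and (12) gives
$$\partial_t\varphi=\gamma(\psi-\bar G\varphi)\Theta+O(\varepsilon^2),\qquad \partial_t\psi=O(\varepsilon^2).$$
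The map $\varphi\mapsto\bar G\varphi\Theta$ is symmetric with spectrum bounded below. Hence $\varphi=\bar G^{-1}\psi+O(\varepsilon^2)$ for $t\ge2/\varepsilon$. In the slow time $s=\varepsilon^2(t-2/\varepsilon)$, equation (3) for the labels $\varepsilon y$ becomes
$$\partial_sw_i=\bar G^{-1}\Big(\lambda_iw_i-\sum_j\lambda_j\langle w_j,\bar G^{-1}w_i\rangle w_j\Big)+O(\varepsilon^2).\tag{13}$$

**4. Its solution.** Let $h$ be continuous on $(0,\infty)$, and write $w_i^0=V_0^Te_i$. The bounded matrix $V_0h(\bar G)V_0^T$ has a law invariant under orthogonal conjugation, and $G_0-\bar G$ has rank at most $N$. Therefore
$$\langle w_i^0,h(\bar G)w_j^0\rangle=\frac{\delta_{ij}}k\operatorname{tr}\big(G_0h(\bar G)\big)+o(1)=\frac{\delta_{ij}}\gamma\int xh(x)\,d\pi(x)+o(1).\tag{14}$$

Let $a$ solve $a'=1-M(a)$ with $a(0)=0$. Since $M$ is increasing and $M(0)=1/\gamma<1$, the function $a$ increases to $a_*$. Put
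$$a_i=a(\lambda_is),\qquad \bar w_i=e^{a_i\bar G^{-1}}w_i^0 .$$
By (14) and equicontinuity in $a_i,a_j\in[0,a_*]$, we have $\langle\bar w_j,\bar G^{-1}\bar w_i\rangle=\delta_{ij}M(a_i)+o(1)$ uniformly in $s$. So $(\bar w_i)$ solves (13) up to $o(1)$. By Step 2 and Grönwall's lemma, $w_i=\bar w_i+o(1)$ on bounded intervals of $s$.

Put $\varrho=y-V\varphi$. Using $\varphi=\bar G^{-1}\psi+o(1)$ and (14), we find
$$\varphi^T\varphi=\sum_i\tfrac12\lambda_iM'(a_i)\,u_iu_i^T+o(1),\qquad \|\varrho\|^2=\sum_i\lambda_i(1-M(a_i))+o(1).\tag{15}$$

**5. Convergence.** Given a small $\eta>0$, (15) provides a fixed $s_1$ at which, with high probability,
$$\|\varrho\|\le\eta,\qquad\|\varphi^T\varphi-\kappa\Gamma\|\le\eta .$$
In slow time, (2) reads
$$-\tfrac12\partial_s\|\varrho\|^2=\|\varrho\varphi^T\|^2+\gamma\varepsilon^{-2}\langle V^T\varrho,V^T\varrho\,\Theta\rangle .$$
Lemma 2, applied to $(V,\varphi,\varrho)$, shows that $\|\varrho\|\le\eta e^{-c(s-s_1)}$ for $s\ge s_1$. Since $\partial_sV=\varrho\varphi^T$, the matrix $V$ converges and moves by $O(\eta)$ after $s_1$. The same then holds for $\varphi=G^{-1}V^T(y-\varrho)$.

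Hence the cost tends to zero, and $\|\varepsilon^{-2}K_\infty-\kappa\Gamma\|\le C\eta$ with high probability. Since $\eta$ was arbitrary, the theorem follows. ∎
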